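\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\sd}{\mathtt{sd}}
\newcommand{\ind}{\mathtt{ind}}
\newcommand{\sw}{\mathtt{sw}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\LR}{\mathtt{LR}}
\newcommand{\SCO}{\mathtt{SCO}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\extr}{\mathrm{extr}}
\newcommand{\core}{\mathsf{core}}
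\newcommand{\wall}{\mathsf{wall}}
\newcommand{\rim}{\mathsf{rim}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\title{Bounded spherical dimension is not preserved\\ by products or unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical dimension of a concept class, introduced by Chornomaz, Moran, and Waknine, is the largest dimension of a sphere that maps antipodally into its space of realizable distributions. They proved that it is superadditive under products of classes. We show that this inequality has no converse. For every $n$ we construct a total class on a finite domain whose spherical dimension is at most $39$, and whose product with itself has spherical dimension at least $n$. The same jump occurs for a union of two classes.

The $\Z_2$-index of our class is greater than $n$. So the index of a total sign matrix is not bounded by any function of its coindex, a separation previously known for partial matrices. It also follows that the lower bounds which the spherical dimension gives for list replicability, for reductions to stochastic convex optimization, and for embeddings into extremal classes can be improved from constant to unbounded, just by applying them to the square of the class.
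\end{abstract}

\section{Introduction}

Several lower bounds in learning theory are proved in the same two steps. One finds a sphere of realizable distributions on which opposite points have opposite labels, and then one applies the Borsuk--Ulam theorem. Chornomaz, Moran, and Waknine~\cite{CMW} turned the first step into a parameter. For a class $\cH\subseteq\{-,+\}^X$ on a finite domain, let $\Delta(\cH)$ be the space of distributions on $X\times\{-,+\}$ that are realizable by $\cH$. Write $-\mu$ for $\mu$ with its labels flipped, and put $\Delta^\ant(\cH)=\Delta(\cH)\cap-\Delta(\cH)$.

\begin{definition}[Spherical dimension, \cite{CMW}]
The spherical dimension $\sd(\cH)$ is the largest $n$ for which some continuous $f\colon\bS^n\to\Delta^\ant(\cH)$ satisfies $f(-u)=-f(u)$ for all $u$.
\end{definition}

In topological language, $\sd(\cH)$ is the $\Z_2$-\emph{coindex} of $\Delta^\ant(\cH)$. The $\Z_2$-\emph{index} $\ind(\cH)$ is the least $n$ for which there is such a map in the other direction, from $\Delta^\ant(\cH)$ to $\bS^n$. The Borsuk--Ulam theorem gives $\sd\le\ind$.

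In this paper we ask how much of the topology of a class is detected by spheres. We show that an unbounded amount can be missed, and that it can reappear when two classes are combined.

\subsection*{What happens under products and unions}

The product $\cH_1\times\cH_2$ lives on the disjoint union of the two domains, and it chooses a concept on each part independently. It is shown in~\cite{CMW} that
\begin{equation}\label{eq-product}
\sd(\cH_1\times\cH_2)\ge\sd(\cH_1)+\sd(\cH_2)+1 .
\end{equation}
One could expect~\eqref{eq-product} to be roughly tight. The VC dimension, which bounds $\sd$ from below, is additive under products. Sign-rank and the list replicability number, which bound $\sd$ from above, are subadditive~\cite{CMW,BHHLT}. Our main result is that the left side of~\eqref{eq-product} is not bounded by any function of the right side.

\begin{theorem}[Products and unions]\label{th-main}
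For every $n\ge1$ there is a total class $\cH_n$ on a finite domain, closed under negation, such that
\[
\sd(\cH_n)\le39\qquad\text{and}\qquad\sd(\cH_n\times\cH_n)\ge n .
\]
There are also two total classes on a common finite domain, each with $\sd\le39$, whose union has $\sd\ge n$.
\end{theorem}

\subsection*{What the spherical dimension misses}

The same classes separate the coindex from the index. They even separate it from the Stiefel--Whitney height $\sw$, a cohomological parameter with $\sd\le\sw\le\ind$ (see Section~\ref{sec-prelim}).

\begin{theorem}[Coindex versus index for total classes]\label{th-index}
The classes of Theorem~\ref{th-main} satisfy $\ind(\cH_n)\ge\sw(\cH_n)\ge n+1$.
\end{theorem}

Since $\cH_n$ is closed under negation, $\Delta^\ant(\cH_n)$ is also its sign complex in the sense of Frick, Hosseini, and Vasileuski~\cite{FHV}. So the separation holds under their definitions too.

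In~\cite{CMW} the spherical dimension is used to bound three parameters from below. These are the list replicability number $\LR$, the dimension $\SCO$ needed for a reduction to stochastic convex optimization, and the least VC dimension $\VC^\extr$ of an extremal superclass. On $\cH_n$ the three bounds give only constants. Applied to $\cH_n\times\cH_n$, they show that all three parameters of $\cH_n$ are $\Omega(n)$; see Corollary~\ref{cor-applications}.

We have not optimized the constant $39$, and our classes are very large. The constant cannot be replaced by $0$: classes with $\sd\le0$ are subclasses of thresholds up to a bit-flip~\cite{CMW}, so their products and unions have bounded sign-rank. We do not know whether it can be replaced by $1$.

\subsection*{What was known}

For general spaces with a free involution, such gaps are known. Matsushita~\cite{Matsushita} gave spaces of coindex $1$ and arbitrary Stiefel--Whitney height. Daneshpajouh~\cite{Daneshpajouh} gave finite complexes of coindex $1$ whose suspensions, that is, joins with $\bS^0$, have arbitrarily large coindex. Every finite free $\Z_2$-complex is the sign complex of a \emph{partial} matrix, and in this way~\cite{FHV} and~\cite{BHHLT} separate coindex from index for partial classes. For total classes, Zhang~\cite{Zhang} proved an unbounded additive gap between the index and the list replicability number. We know of no earlier unbounded separation of coindex from index for total classes.

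The partial examples do not settle the total case, because filling in the undefined labels creates new realizable distributions, and these may form new spheres. Indeed, $\VC\le\sd+1$, so any proof of Theorem~\ref{th-main} must produce total classes of bounded VC dimension with topology in high dimensions. We return to this in Section~\ref{sec-applications}.

We borrow several standard devices. The first is Tseitin's contradictory system of equations~\cite{Tseitin}. We take it modulo $3$ so that linear reasoning modulo $2$ does not detect the contradiction, an idea familiar from proof complexity~\cite{BGIP}. The second is the use of $d+1$ grids in $\R^d$ whose walls have no common point, as in the covers of Kolmogorov and Ostrand~\cite{Ostrand}. The third is the use of Tucker-type labelings on posets of bicliques, as in the theory of box complexes~\cite{Matousek,DM}.

\subsection*{Paper overview}

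The class is built on a branched cover $K$ of the sphere $\bS^{n+1}$. A point of $K$ carries a solution to a part of the Tseitin system. A high-dimensional sphere of realizable distributions would select one value for each variable. Large subsets of a projective space intersect, so these values would be pairwise consistent, and they would solve the whole system. This bounds $\sd$. On the other hand, the sheets of $K$ are permuted by a group of odd order, which cohomology modulo $2$ does not notice. In a product of two classes, the second factor supplies paths between the sheets of the first, and this brings the spheres back.

Section~\ref{sec-prelim} fixes the terminology. Section~\ref{sec-class} defines the class and reduces both theorems to two propositions, and Section~\ref{sec-applications} draws consequences. Appendix~\ref{sec-basic} proves the basic properties of the construction. Appendices~\ref{sec-upper} and~\ref{sec-lower} prove the two propositions.

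\section{Preliminaries}\label{sec-prelim}

We write $[N]=\{1,\dots,N\}$ and $\Z_k=\Z/k\Z$. The ring of rationals with odd denominator is $\Z_{(2)}$. Distances in $\R^d$ are taken in the $\ell_\infty$ norm.

\subsection{Learning theory toolbox}

All classes are total and have finite domains. A distribution is realizable by $\cH$ if some $h\in\cH$ has $h(x)=s$ for every $(x,s)$ in its support. So $\Delta(\cH)$ is a simplicial complex. We write its simplices as pairs $(A,A')$, where some concept is $+$ on $A$ and $-$ on $A'$. If $\cH$ is closed under negation, then $\Delta^\ant(\cH)=\Delta(\cH)$.

\subsection{Topological toolbox}

Maps between spaces are continuous. A map is \emph{equivariant} if it commutes with the given involutions. The join $Y*Y'$ consists of the formal mixtures $(1-s)y+sy'$ with $s\in[0,1]$, and the involution acts on both terms. A free involution on $Y$ defines a double cover $Y\to Y/\Z_2$, and hence a class $w\in H^1(Y/\Z_2;\Z_2)$. This class is natural under equivariant maps. For $Y=\bS^k$ we have $H^*(\RP^k;\Z_2)=\Z_2[w]/(w^{k+1})$. The height $\sw(\cH)$ is the largest $k$ with $w^k\ne0$ for $Y=\Delta^\ant(\cH)$. Naturality gives $\sd\le\sw\le\ind$.

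For a finite poset $P$, let $\|P\|$ be the complex whose simplices are the chains of $P$. Suppose that $P$ has an order-preserving involution $c\mapsto-c$, and let $Q\subseteq P$ be invariant. A \emph{$k$-signing} of $Q$ is a function $\lambda\colon Q\to\{\pm1,\dots,\pm k\}$ such that $\lambda(-c)=-\lambda(c)$ and comparable elements never get opposite values. A $k$-signing and a $k'$-signing of disjoint sets combine into a $(k+k')$-signing of their union.

\begin{lemma}\label{lem-alternation}
Let $\sigma\colon Q\to\{\pm1\}$ satisfy $\sigma(-c)=-\sigma(c)$. If every chain along which $\sigma$ alternates has at most $k$ elements, then $Q$ has a $k$-signing.
\end{lemma}
\begin{proof}
Let $\lambda(c)$ be $\sigma(c)$ times the largest size of an alternating chain with top element $c$. If $c<c'$ and $\sigma(c)\ne\sigma(c')$, then $|\lambda(c)|<|\lambda(c')|$.
\end{proof}

Appendix~\ref{sec-lower} uses ordinary obstruction theory and the following three results. A nilpotent space is \emph{$2$-local} if taking $p$-th powers is a bijection on each of its homotopy groups, for every odd prime $p$.
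\begin{itemize}
\item \emph{Transfer}~\cite[Chapter III]{Bredon}. Let a finite group $G$ act simplicially on a finite complex $Y$, and let $|G|$ be invertible in the coefficient ring. Then the quotient map identifies $H^*(Y/G)$ with the $G$-invariants of $H^*(Y)$, and $H_*(Y/G)$ with the coinvariants of $H_*(Y)$.
\item \emph{Localization}~\cite{BK,HMR}. A simply connected complex $Y$ has a functorial map $Y\to Y_{(2)}$ that induces $\pi_jY\to\pi_jY\otimes\Z_{(2)}$ on homotopy groups. The lower central quotients of the fundamental group of a $2$-local nilpotent space are $\Z_{(2)}$-modules.
\item \emph{Spaces of sections}~\cite{Moller}. For a fibration with nilpotent fibre over a finite complex, each component of the space of sections is nilpotent. Localization commutes with forming this space. In particular, the components are $2$-local if the fibre is.
\end{itemize}

\section{The class}\label{sec-class}

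Fix $n\ge1$. Put $d=n+2$ and $\Sigma=\partial[-1,1]^d$. With the involution $p\mapsto-p$, the space $\Sigma$ is a copy of $\bS^{n+1}$.

\subsection{A tree of scales}

A \emph{colour} is an element of $\Z_2^d$. The \emph{types} are the symbol $\wall$ and the symbols $\core_\chi$ and $\rim_\chi$, where $\chi$ is a colour. We fix a linear order on types in which the core types come first, then $\wall$, and then the rim types.

Let $\cT$ be the rooted tree of depth $d$ in which every internal node has one child for each ordered pair $(a,b)$ of types. A path from the root to a leaf has $d+1$ nodes. Children are ordered lexicographically. All we use about this order is that it is strictly increasing in each of $a$ and $b$, so our arguments are symmetric in the two entries.

Traverse $\cT$ depth first, with a clock that advances by one whenever the subtree of a node is entered or left. Let $\tin(\nu)$ and $\tout(\nu)$ be these two times for the node $\nu$; the root is entered at time $1$. Write $\nu<\nu'$ if $\tin(\nu)<\tin(\nu')$, and $\nu\ll\nu'$ if $\tout(\nu)<\tin(\nu')$. If $\nu<\nu'$, then either $\nu'$ is a proper descendant of $\nu$ or $\nu\ll\nu'$. Put
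\[
N=d|\cT|+1,\qquad M=1000N,\qquad\delta_\nu=M^{-\tin(\nu)},\qquad\theta_\nu=M^{-\tout(\nu)} .
\]
We will use the following inequalities without comment.
\begin{itemize}
\item $\theta_\nu\le\delta_\nu/M$, and $\delta_{\nu'}\le\delta_\nu/M$ whenever $\nu<\nu'$.
\item $\delta_{\nu'}\le\theta_\nu/M$ whenever $\nu\ll\nu'$.
\item $\theta_\nu\le\theta_{\nu'}/M$ whenever $\nu'$ is a proper descendant of $\nu$.
\end{itemize}

\subsection{A branched cover of the sphere}

Let $V=\{0,\dots,N-1\}$; its elements are called \emph{variables}. A \emph{solution} on $S\subseteq V$ is a family $\alpha=(\alpha_v)_{v\in S}$ of vectors $\alpha_v\in\Z_3^V$ such that
\begin{equation}\label{eq-tseitin}
\alpha_u(v)=-\alpha_v(u)\quad(u,v\in S),\qquad\qquad
\sum_{u\in V}\alpha_v(u)=\mathbf 1[v=0]\quad(v\in S).
\end{equation}
The case $u=v$ gives $\alpha_v(v)=0$. There is no solution on $V$, since the sum of all entries would be both $0$ and $1$.

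For a variable $v$, let $O_v$ be the set of $p\in\R^d$ such that
\[
20j\delta_\nu<|p_k|<20(j+1)\delta_\nu
\]
for some node $\nu$, some $k\in[d]$, and some integer $j\ge0$ with $j\equiv v\pmod N$. Let $f_v(p)$ be the distance from $p$ to $\R^d\setminus O_v$. This function is even, $1$-Lipschitz, and piecewise linear. Put $S(p)=\{v\mid f_v(p)>0\}$. Each pair $(\nu,k)$ contributes at most one variable to $S(p)$, so $|S(p)|<N$. Define
\[
K=\{(p,\alpha)\mid p\in\Sigma,\ \alpha\text{ is a solution on }S(p)\},\qquad\tau(p,\alpha)=(-p,\alpha).
\]

For $x=(p,\alpha)$ we write $f_v(x)=f_v(p)$ and $\alpha_v(x)=\alpha_v$. Given also $x'=(p',\alpha')$, let $\rho_v(x,x')=f_v(x)+f_v(x')$ if $\alpha_v(x)$ and $\alpha_v(x')$ are both defined and differ. Otherwise let $\rho_v(x,x')=|f_v(x)-f_v(x')|$. This is the distance in a star that has one ray for each value of $\alpha_v$. We give $K$ the metric
\[
\rho(x,x')=\max\bigl\{\|p-p'\|,\ \max_v\rho_v(x,x')\bigr\}.
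\]
Its main property is that
\begin{equation}\label{eq-label}
\rho(x,x')<f_v(x)\quad\Longrightarrow\quad\alpha_v(x')\text{ is defined and equals }\alpha_v(x).
\end{equation}

\begin{lemma}\label{lem-cover}
The space $K$ is a finite connected simplicial complex on which $\tau$ acts freely and simplicially. A group $G$ of odd order acts simplicially on $K$ and commutes with $\tau$, and the projection $K\to\Sigma$ identifies $K/G$ with $\Sigma$.
\end{lemma}

\subsection{Cells and types}

For a node $\nu$, partition $\R^d$ into half-open cubes of side $\delta_\nu$ centred at the points of $\delta_\nu\Z^d$. The colour of the cube with centre $q$ is $q/\delta_\nu\bmod2$. Two points of $K$ are in the same \emph{$\nu$-cell} if they lie over the same cube, with centre $q$ say, and have the same $\alpha_v$ for every $v$ with $f_v(q)>\delta_\nu$. These values are defined, since such an $f_v$ exceeds $\delta_\nu/2$ on the cube. A cell has the colour of its cube.

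The \emph{$\nu$-walls} are the hyperplanes $\{p\mid p_k=s\}$ with $k\in[d]$ and $s\in\delta_\nu(\Z+\frac12)$. For $x=(p,\alpha)$, let $e_\nu(x)$ be the distance from $p$ to the nearest $\nu$-wall.

Each $x\in K$ gets a \emph{threshold} $t(x)\in[N]$, the same for all nodes. We choose it so that, for every $\nu$,
\begin{equation}\label{eq-margin}
e_\nu(x)/\theta_\nu\ \text{ differs by at least }\tfrac12\text{ from both }t(x)\text{ and }2N+1-t(x).
\end{equation}
This is possible because each node excludes at most one element of $[N]$, and $N>|\cT|$. If the $\nu$-cell of $x$ has colour $\chi$, then the \emph{type of $x$ at $\nu$} is
\[
\begin{cases}
\wall&\text{if }e_\nu(x)/\theta_\nu<t(x),\\
\rim_\chi&\text{if }t(x)<e_\nu(x)/\theta_\nu<2N+1-t(x),\\
\core_\chi&\text{if }e_\nu(x)/\theta_\nu>2N+1-t(x).
\end{cases}
\]
Raising the threshold shrinks the rim from both sides. The \emph{status} of $x$ at $\nu$ is its type, together with its $\nu$-cell if the type is not $\wall$.

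\subsection{The concepts}

An ordered pair $(x,y)$ of points of $K$ walks down $\cT$ from the root. At a node $\nu$ it follows the first rule that applies.
\begin{enumerate}
\item If neither point has type $\wall$ and their $\nu$-cells differ, the pair is \emph{rejected}.
\item If both points have core types, the pair is \emph{accepted at $\nu$}.
\item If $\nu$ is a leaf, the pair is \emph{rejected}.
\item The pair moves to the child $(a,b)$, where $a$ and $b$ are the types of $x$ and $y$ at $\nu$.
\end{enumerate}
The step taken at $\nu$ depends only on the two statuses at $\nu$. A pair with two core types never moves on.

Let $\varepsilon=\theta_{\mathrm{root}}/4$. Choose a finite $X\subseteq K$ such that every point of $K$ is at distance less than $\varepsilon$ from $X$. For $x,y\in X$, put $h_y(x)=+$ if $(x,y)$ is accepted and $h_y(x)=-$ otherwise. Our class is
\[
\cH_n=\{h_y,\,-h_y\mid y\in X\}\subseteq\{-,+\}^X .
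\]
For $i=1,2$, let $\cH_n^{(i)}$ be the class on $X\times X$ consisting of the functions $(x_1,x_2)\mapsto h(x_i)$ with $h\in\cH_n$.

\begin{proposition}[Upper bound]\label{prop-upper}
There is no equivariant map $\bS^{40}\to\Delta(\cH_n)$.
\end{proposition}

\begin{proposition}[Lower bounds]\label{prop-lower}
We have $\sw(\cH_n)\ge n+1$, $\sd(\cH_n\times\cH_n)\ge n$, and $\sd(\cH_n^{(1)}\cup\cH_n^{(2)})\ge n$.
\end{proposition}

Projecting to the $i$-th coordinate maps $\Delta(\cH_n^{(i)})$ equivariantly to $\Delta(\cH_n)$, so $\sd(\cH_n^{(i)})\le\sd(\cH_n)$. Hence the two propositions prove Theorems~\ref{th-main} and~\ref{th-index}.

\section{Applications}\label{sec-applications}

\subsection{Replicability, convex optimization, and extremal classes}

We use the definitions of $\LR$, $\SCO$, and $\VC^\extr$ from~\cite{CMW}. There it is proved that a class on a finite domain with $\sd\ge1$ satisfies
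\begin{equation}\label{eq-three}
\LR\ge\frac{\sd+3}2,\qquad\SCO\ge\sd+1,\qquad\VC^\extr\ge\frac{\sd+1}2 .
\end{equation}

\begin{corollary}\label{cor-applications}
For $\cH_n$ the right sides of~\eqref{eq-three} are at most $40$, while
\[
\LR(\cH_n)\ge\frac{n+3}4,\qquad\SCO(\cH_n)\ge\frac{n+1}2,\qquad\VC^\extr(\cH_n)\ge\frac{n+1}4 .
\]
\end{corollary}
\begin{proof}
Apply~\eqref{eq-three} to $\cH_n\times\cH_n$. It remains to see that each parameter at most doubles when a class is squared. For $\LR$ this is the subadditivity theorem of~\cite{BHHLT}. For $\VC^\extr$, recall that a class is extremal if it has as many concepts as shattered sets. Both counts are multiplicative under products, and $\VC$ is additive.

For $\SCO$, take a reduction in which excess loss at most $\alpha$ guarantees error at most $\beta<1/2$. Use one copy of its convex set for each half of the domain, and fix $0<\gamma<1/2-\beta$. If the total excess loss is at most $\alpha\gamma$, then the conditional excess loss is at most $\alpha$ on each half of mass at least $\gamma$. So the total error is at most $\beta+\gamma<1/2$.
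\end{proof}

\subsection{VC dimension}

Since $\VC\le\sd+1$, the class $\cH_n\times\cH_n$ has VC dimension at most $80$. Its dual VC dimension is then bounded as well~\cite{Assouad}. So, as a by-product of Theorem~\ref{th-main}, the upper bounds on $\sd$ in terms of these two dimensions that are conjectured in~\cite{CMW} do not hold. Theorem~\ref{th-main} also shows that $\sd$ cannot be characterized by any other parameter that is subadditive under products or under unions: no such parameter is bounded on exactly the same families of classes as $\sd$.

By the equivalence in~\cite{CMW}, such examples correspond to disambiguations of linear classifiers with a margin that depends on the dimension. There is thus no conflict with Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT}, who rule out disambiguations of bounded VC dimension at every fixed margin.

\appendix

\section{Proofs for basic properties}\label{sec-basic}

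\subsection{The branched cover}

\begin{proof}[Proof of Lemma~\ref{lem-cover}]
Take a centrally symmetric triangulation of $\Sigma$ such that all the $f_v$ are affine on every simplex. On the relative interior of a simplex $\sigma$, the set $S(p)$ equals the union $S(\sigma)$ of its values at the vertices. Each solution $\alpha$ on $S(\sigma)$ gives a copy $\{(p,\alpha|_{S(p)})\mid p\in\sigma\}$ of $\sigma$. These copies triangulate $K$, and $\tau$ is simplicial and free.

Let $G$ be the additive group of antisymmetric $V\times V$ matrices over $\Z_3$ whose row sums are all zero. Its order is a power of $3$. A matrix acts on $K$ by adding its $v$-th row to $\alpha_v$. This action is simplicial and commutes with $\tau$.

Let $S\subsetneq V$ and fix $r\in V\setminus S$. Any solution on $S$ extends to an antisymmetric matrix whose rows, other than row $r$, have the sums required in~\eqref{eq-tseitin}. To get one, complete the matrix arbitrarily, and then adjust the entries $(u,r)$ and $(r,u)$ for $u\notin S\cup\{r\}$. The case $S=\emptyset$ shows that such matrices exist, so solutions exist on every proper subset of $V$. The difference of two such matrices has zero row sums outside row $r$. By antisymmetry the sum of row $r$ is zero too, so the difference lies in $G$. Hence the fibres of $K\to\Sigma$ are nonempty and are exactly the $G$-orbits.

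As $K/G$ is connected, $G$ permutes the components of $K$ transitively. Every $1/(20\delta_\nu)$ is an integer, so $S(1,0,\dots,0)=\emptyset$. Thus $G$ has a fixed point, and $K$ is connected.
\end{proof}

\begin{lemma}[Cells]\label{lem-cells}
Let $\nu$ be a node.
\begin{enumerate}
\item A $\nu$-cell has diameter at most $3\delta_\nu$. In particular, $\rho(x,y)\le3\delta_\nu$ if $(x,y)$ is accepted at $\nu$.
\item Distinct $\nu$-cells of the same colour are at distance at least $\delta_\nu$.
\item If $x$ is not of type $\wall$ at $\nu$ and $\rho(x,x')\le\theta_\nu$, then $x$ and $x'$ are in the same $\nu$-cell.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a cube with centre $q$. If $f_v(q)>\delta_\nu$, then $\alpha_v$ is constant on each cell over this cube, so $\rho_v\le\delta_\nu$ on the cell. Otherwise $f_v\le3\delta_\nu/2$ on the cube, so $\rho_v\le3\delta_\nu$. This proves~(1).

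Distinct cubes of the same colour are at distance at least $\delta_\nu$. Distinct cells over one cube disagree on some $\alpha_v$ with $f_v>\delta_\nu/2$ on the cube. This proves~(2).

In~(3) we have $e_\nu(x)>\theta_\nu$, so the two points lie over the same cube, and~(2) applies.
\end{proof}

\subsection{Nearby points}

\begin{lemma}[Close pairs are accepted]\label{lem-close}
If $(x,y)$ visits $\nu$ and $\rho(x,y)<\theta_\nu/2$, then $(x,y)$ is accepted.
\end{lemma}
\begin{proof}
Every node $\mu$ in the subtree of $\nu$ has $\theta_\mu\ge\theta_\nu$. By Lemma~\ref{lem-cells}(3), the first rule never applies there. Suppose that the pair is rejected by the third rule, at a leaf $\omega$. At each of the $d+1$ nodes $\mu$ on the path from the root to $\omega$, one of $x,y$ is not of a core type. Hence
\[
e_\mu(x)\le2N\theta_\mu+\rho(x,y)\le(2N+1)\theta_\omega .
\]
There are only $d$ coordinates. So two of these nodes, $\mu<\mu'$, have parallel walls at distance at most $(4N+2)\theta_\omega<\delta_\omega/2$. But $M$ is even, so $\delta_\mu(\Z+\frac12)\subseteq\delta_{\mu'}\Z$. Parallel walls of $\mu$ and $\mu'$ are therefore at distance at least $\delta_{\mu'}/2\ge\delta_\omega/2$, a contradiction.
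\end{proof}

\begin{lemma}[Nearby points are ordered by their thresholds]\label{lem-monotone}
Suppose that $(x,y)$ and $(x',y)$ both visit $\nu$ and that $\rho(x,x')<\theta_\nu/2$. If $(x,y)$ is accepted and $(x',y)$ is rejected, then $t(x)>t(x')$. The same holds with the two entries of the pairs exchanged.
\end{lemma}
\begin{proof}
The walks end differently, so there is a first common node $\mu$ in the subtree of $\nu$ at which $x$ and $x'$ have different statuses. We have $\rho(x,x')<\theta_\mu/2$, and so $|e_\mu(x)-e_\mu(x')|<\theta_\mu/2$.

Suppose that $t(x)\le t(x')$. If $x$ had type $\wall$ at $\mu$, then so would $x'$, by~\eqref{eq-margin}. If $x$ had a core type, then so would $x'$, in the same cell, by~\eqref{eq-margin} and Lemma~\ref{lem-cells}(3). So $x$ has a rim type $a$. By Lemma~\ref{lem-cells}(3), $x'$ lies in the same cell. Its type $a'$ is therefore $\wall$ or a core type, and $a'<a$.

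Let $b$ be the type of $y$ at $\mu$. The pair $(x,y)$ moves to the child $\kappa=(a,b)$ and is accepted in its subtree. Thus $\rho(x,y)\le3\delta_\kappa$. Also, $y$ has type $\wall$ or lies in the cell of $x$ and $x'$. So $(x',y)$ is not rejected at $\mu$, and it moves to the child $\kappa'=(a',b)$. As $\kappa'\ll\kappa$,
\[
\rho(x',y)\le3\delta_\kappa+\theta_\mu/2\le4\theta_{\kappa'}/M<\theta_{\kappa'}/2 .
\]
By Lemma~\ref{lem-close}, $(x',y)$ is accepted, a contradiction.
\end{proof}

\subsection{Rectangles}

A \emph{rectangle} is a nonempty set $R=A\times B\subseteq X\times X$ all of whose pairs are accepted. Its \emph{level} $\ell(R)$ is the largest node, in the order $<$, at which one of its pairs is accepted. For each rectangle we fix one pair accepted at $\ell(R)$ and call it the \emph{leading pair}.

We will often use the following observation. Suppose that a pair visits $\mu$, and that a second pair is accepted and has the same two types as the first at every proper ancestor of $\mu$. Then the second pair visits $\mu$ too. Indeed, at those ancestors its types are not both core types, and it is never rejected.

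\begin{lemma}[The leading pair locates the rectangle]\label{lem-rectangle}
Let $R=A\times B$ have level $\ell$ and leading pair $(x^*,y^*)$.
\begin{enumerate}
\item If $x\in A$ and both $(x^*,y^*)$ and $(x,y^*)$ visit $\mu$, then the type of $x$ at $\mu$ is at most that of $x^*$. If $\mu=\ell$, then $x$ and $x^*$ have the same status at $\mu$. The same holds for $B$ and $y^*$.
\item If $(x,y)\in R$ is accepted at $\nu$, then $\rho(x,x^*)\le6\delta_\nu$.
\item If $(x,y)\in R$ visits a node $\mu\ll\ell$, then $x$ or $y$ is within $6\theta_\mu/M$ of $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\mu=\ell$, then $(x,y^*)$ must be accepted at $\ell$, so $x$ has a core type and lies in the cell of $y^*$. If $\mu\ne\ell$, then the types of $x^*$ and $y^*$ at $\mu$ are not both core types. This stays true when one of them is increased. So if $x$ had a larger type than $x^*$, the pair $(x,y^*)$ would move to a later child and be accepted after $\ell$, which is impossible.

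(2) and (3). Let $(x,y)\in R$ be accepted at $\nu$, and let $\kappa$ be the lowest common ancestor of $\nu$ and $\ell$. By the observation above, $(x,y^*)$ and $(x^*,y)$ both visit $\kappa$. If $\kappa=\nu$, then $\rho(x,y^*)\le3\delta_\nu$ and $\rho(y^*,x^*)\le3\delta_\nu$, which gives~(2). This case does not arise in~(3), where $\kappa$ is a proper ancestor of $\mu$.

Now let $\kappa\ne\nu$. Since $\nu\le\ell$, the pair $(x,y)$ moves from $\kappa$ to a child $(a,b)$, and $(x^*,y^*)$ moves to a later child $(a^*,b^*)$. So $a^*>a$ or $b^*>b$. Accordingly, $(x^*,y)$ or $(x,y^*)$ moves to a child later than $(a,b)$. It is accepted at a node $\nu'$ with $\nu\ll\nu'$, and in~(3) also $\mu\ll\nu'$. In the first case $\rho(y,x^*)\le3\delta_{\nu'}$, and hence $\rho(x,x^*)\le3\delta_\nu+3\delta_{\nu'}$. In the second case $\rho(x,x^*)\le3\delta_{\nu'}+3\delta_\ell$. Both statements follow.
\end{proof}

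Call a rectangle \emph{$v$-marked} if it contains a pair $(x,y)$ that is accepted at a node $\nu$ with $f_v(x)>6\delta_\nu$. By Lemma~\ref{lem-rectangle}(2) and~\eqref{eq-label}, the value $\alpha_v(x^*)$ is then defined and equals $\alpha_v(x)$. We denote it by $\alpha_v(R)$. Two properties follow.
\begin{itemize}
\item[(M1)] If $R\subseteq\widehat R$ are rectangles and $R$ is $v$-marked, then so is $\widehat R$, and $\alpha_v(\widehat R)=\alpha_v(R)$. Indeed, the same pair marks both.
\item[(M2)] The values $\alpha_v(R)$, over all $v$ for which $R$ is $v$-marked, satisfy~\eqref{eq-tseitin}. Indeed, they all come from the point $x^*$.
\end{itemize}

\begin{lemma}[Unmarked rectangles cannot travel far]\label{lem-travel}
Let $R_0,\dots,R_k$ be rectangles of level at least $\nu$, none of them $v$-marked. Suppose that consecutive ones are comparable by inclusion. Then all points of their leading pairs are within $100N\delta_\nu$ of one another.
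\end{lemma}
\begin{proof}
Write $\delta=\delta_\nu$, and let $(x_i,y_i)$ be the leading pair of $R_i$. Then $f_v(x_i)\le6\delta$. By Lemma~\ref{lem-rectangle}(2), $\rho(x_i,x_{i+1})\le6\delta$.

Consider the open intervals of length $8\delta$ centred at $\pm(20j+10)\delta$, for $j\ge0$ with $j\equiv v\pmod N$. If a coordinate of $p$ lies in one of them, then $f_v(p)>6\delta$. So, along the sequence $x_i$, no coordinate in $\R^d$ enters such an interval or jumps over it. Consecutive centres are at most $40N\delta$ apart. Hence the projections of the $x_i$ to $\Sigma$ are within $40N\delta$ of one another.

Now fix any variable $u$. If $f_u(x_i)>6\delta$ for all $i$, then $\alpha_u(x_i)$ is constant by~\eqref{eq-label}, so $\rho_u(x_i,x_{i'})\le40N\delta$. Otherwise $f_u(x_i)\le(40N+6)\delta$ for all $i$, so $\rho_u(x_i,x_{i'})\le(80N+12)\delta$. Finally, $\rho(x_i,y_i)\le3\delta$, and $80N+18\le100N$.
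\end{proof}

\section{Proofs for the upper bound}\label{sec-upper}

\subsection{Configurations}

A \emph{configuration} is a tuple $c=(A,B,A',B')$ of subsets of $X$ such that:
\begin{itemize}
\item $A\cup A'$ and $B\cup B'$ are nonempty;
\item all pairs in $R=A\times B$ and in $R'=A'\times B'$ are accepted;
\item all pairs in $A\times B'$ and in $A'\times B$ are rejected.
\end{itemize}
Let $P$ be the set of configurations, ordered by inclusion in all four entries. Its involution is $-c=(A',B',A,B)$.

\begin{lemma}\label{lem-configurations}
There is an equivariant map $\Delta(\cH_n)\to\|P\|$.
\end{lemma}
\begin{proof}
For a nonempty simplex $F=(A,A')$, let $P(F)$ consist of the configurations whose first and third entries contain $A$ and $A'$, respectively. If $h_y$ realizes $F$, then $(A,\{y\},A',\emptyset)\in P(F)$. If $-h_y$ realizes $F$, then $(A,\emptyset,A',\{y\})\in P(F)$. So $P(F)$ is nonempty.

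Replacing the first and third entries by $A$ and $A'$ is an order-preserving map of $P(F)$ to itself. It lies below the identity, and its image has a greatest element. Hence $\|P(F)\|$ is contractible.

To a simplex $F_0\subset\dots\subset F_k$ of the barycentric subdivision of $\Delta(\cH_n)$, assign the space $\|P(F_0)\|$. This assignment is equivariant, and it sends faces to subspaces. The involution on simplices is free. So we can define the map skeleton by skeleton, one antipodal pair of simplices at a time, sending each simplex into its assigned space.
\end{proof}

For a variable $v$, let $P_v$ be the set of configurations in which both $R$ and $R'$ are $v$-marked rectangles. The next lemma is the main step. It says that the complement of $P_v$ is topologically small, independently of $n$.

\begin{lemma}\label{lem-signing}
For every variable $v$, the set $P\setminus P_v$ has a $20$-signing.
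\end{lemma}
\begin{proof}
In this proof, ``marked'' means $v$-marked. We divide $P\setminus P_v$ into ten invariant parts, placing each configuration in the first part whose description it fits. Parts 1--8 will have $1$-signings, and Parts 9 and 10 will have $6$-signings.

\medskip\noindent\emph{Part 1: $A$ or $A'$ is empty. Part 2: $B$ or $B'$ is empty. Part 3: exactly one of $R,R'$ is marked.} In each case the sign records which side is empty, or which side is marked. Comparable configurations in the same part get the same sign; for Part 3 this is~(M1).

\medskip
In the remaining configurations, $R$ and $R'$ are unmarked rectangles. Put $\ell_0=\min\{\ell(R),\ell(R')\}$. For a node $\nu$, let $U_\nu$ be the graph whose vertices are the unmarked rectangles of level at least $\nu$, with edges between comparable rectangles. Call a remaining configuration \emph{tight} if $R$ and $R'$ are in the same component of $U_{\ell_0}$.

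\medskip\noindent\emph{Part 4: $c$ is not tight.} Fix a linear order on the components of each $U_\nu$. Take the least $\nu\le\ell_0$ for which $R$ and $R'$ lie in different components of $U_\nu$, and let the sign record which component comes first. Enlarging $c$ within this part does not change the components of $R$ and $R'$ in any $U_\nu$ with $\nu\le\ell_0$. So it does not change the sign.

\medskip
Now let $c$ be tight. Let $(x,y)$ and $(x',y')$ be the leading pairs of $R$ and $R'$. Let $m=m(c)$ be the lowest common ancestor of $\ell(R)$ and $\ell(R')$. By Lemma~\ref{lem-travel}, the points $x,y,x',y'$ are within $100N\delta_{\ell_0}$ of one another. This has two consequences.
\begin{itemize}
\item[(T1)] If $\mu\ll\ell_0$, then the four points are within $\theta_\mu/10$ of one another.
\item[(T2)] At every proper ancestor $\mu$ of $m$, the points $x,x'$ have the same status, and so do $y,y'$. Indeed, their types agree because both leading pairs visit $m$. Their distance is less than $\delta_\mu$, so Lemma~\ref{lem-cells}(2) applies. In particular, the rejected pairs $(x,y')$ and $(x',y)$ also visit $m$.
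\end{itemize}

\noindent\emph{Claim A. If $c\le\hat c$ are both tight, then at least one of the two levels of $\hat c$ lies in the subtree of $m=m(c)$.}

Levels do not decrease when rectangles grow. So otherwise $m\ll\ell(\widehat R)$ and $m\ll\ell(\widehat R')$. Let $\hat x,\hat x'$ be the first points of the leading pairs of $\widehat R,\widehat R'$. By Lemma~\ref{lem-rectangle}(3), one of $x,y$ is within $6\theta_m/M$ of $\hat x$, and one of $x',y'$ is within $6\theta_m/M$ of $\hat x'$. By~(T1) for $\hat c$, we have $\rho(\hat x,\hat x')\le\theta_m/10$. So one of $x,y$ is at distance less than $\theta_m/2$ from one of $x',y'$.

If these two points are $x$ and $y'$, or $y$ and $x'$, then~(T2) and Lemma~\ref{lem-close} say that a rejected pair is accepted. If they are $x$ and $x'$, then Lemma~\ref{lem-monotone} gives $t(x)>t(x')$ when applied with $y$, and $t(x')>t(x)$ when applied with $y'$. The case of $y$ and $y'$ is symmetric. This proves the claim.

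\medskip\noindent\emph{Part 5: for some tight $c_0\le c$, one of the levels of $c$ lies outside the subtree of $m(c_0)$.} By Claim A the other level lies inside this subtree, so it is smaller. The sign records which level is larger. In every tight $\hat c\ge c$ the same side lies outside the subtree, and by Claim A the other side stays inside. So $\hat c$ has the same sign.

\medskip
For tight configurations $c\le\hat c$ outside Part 5, the node $m(\hat c)$ lies in the subtree of $m(c)$. Call $z\in A\cup A'$ a \emph{stray} if its type differs from that of $x$ and $x'$ at some proper ancestor of $m$. Define strays in $B\cup B'$ in the same way, using $y$ and $y'$. Outside Part 5, a stray of $c$ is also a stray of every tight $\hat c\ge c$, since the path to $m(\hat c)$ extends the path to $m(c)$.

\medskip\noindent\emph{Claim B. In a tight configuration, a stray in $A$ forces $t(y)>t(y')$.}

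Let $z\in A$ be a stray, and let $\mu$ be the first ancestor of $m$ at which its type differs from that of $x$. The accepted pair $(z,y)$ visits $\mu$. By Lemma~\ref{lem-rectangle}(1), the type of $z$ at $\mu$ is smaller than that of $x$. By~(T2), the rejected pair $(z,y')$ takes the same steps as $(z,y)$, up to and including the step at $\mu$. Their outcomes differ, so both move to a child $\kappa$ of $\mu$. This child precedes the child leading to $m$, so $\kappa\ll\ell_0$. Now~(T1) and Lemma~\ref{lem-monotone} prove the claim.

In the same way, a stray in $A'$ forces $t(y')>t(y)$. So at most one of $A,A'$ contains a stray. By symmetry, at most one of $B,B'$ does.

\medskip\noindent\emph{Part 6: there is a stray in $A\cup A'$. Part 7: there is a stray in $B\cup B'$.} The sign records the side that contains it. By the above, comparable configurations get the same sign.

\medskip
The configurations that remain have no strays, so all pairs of $R$ and $R'$ visit $m$. We check that $m(c)=m(\hat c)$ for remaining configurations $c\le\hat c$. Otherwise $m(c)$ is a proper ancestor of $m(\hat c)$. Since $\hat c$ has no strays, both leading pairs of $c$ visit $m(\hat c)$, which contradicts the definition of $m(c)$.

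Let $a,b,a',b'$ be the types of $x,y,x',y'$ at $m$. By Lemma~\ref{lem-rectangle}(1), these are the largest types at $m$ in $A,B,A',B'$, respectively. So they do not decrease along a chain of remaining configurations.

\medskip\noindent\emph{Part 8: $a=a'$ and $b=b'$.} The leading pairs cannot move to the same child of $m$, so both are accepted at $m$. By Lemma~\ref{lem-rectangle}(1), the set $A\cup B$ lies in one $m$-cell, and so does $A'\cup B'$. The two cells differ, because $(x,y')$ is rejected. The sign records which of them comes first in a fixed order of the $m$-cells. Comparable configurations in this part have the same two cells.

\medskip\noindent\emph{Part 9: $a\ne a'$.} Let $\sigma(c)=1$ if $a>a'$, and $\sigma(c)=-1$ otherwise. By Lemma~\ref{lem-alternation}, it suffices to exclude an alternating chain $c_1<\dots<c_7$. Let $s_0$ be the value of $\min\{a,a'\}$ in $c_1$, and let $s_i$ be the value of $\max\{a,a'\}$ in $c_i$. Then $s_0<s_1<\dots<s_7$. From here on our notation refers to $c_7$. The types $s_i$ occur alternately in $A$ and in $A'$, and $\{a,a'\}=\{s_6,s_7\}$.

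If a point of $B$ had a type other than $\wall$ at $m$, then by the first rule every point of $A$ would have type $\wall$ or lie in its cell. This would allow only three types in $A$, whereas $A$ has at least four. The same argument applies to $B'$ and $A'$. Hence $y$ and $y'$ have type $\wall$, and the leading pairs move to the children $(s_6,\wall)$ and $(s_7,\wall)$ of $m$.

Take $z\in A$ of type $s\in\{s_0,s_1\}$. The pair $(z,y)$ visits $m$, and by~(T2) so does $(z,y')$. Both move to the child $\kappa=(s,\wall)$, and $\kappa\ll\ell_0$. By~(T1) and Lemma~\ref{lem-monotone}, $t(y)>t(y')$. The other one of $s_0,s_1$ occurs in $A'$, and it gives $t(y')>t(y)$ in the same way. This is a contradiction.

\medskip\noindent\emph{Part 10: $b\ne b'$.} The argument for Part 9 applies, with the two entries of the pairs exchanged.

\medskip
Together the ten parts have a signing of size $8+6+6=20$.
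\end{proof}

\subsection{A sphere would solve the system}

\begin{proof}[Proof of Proposition~\ref{prop-upper}]
Suppose otherwise. By Lemma~\ref{lem-configurations} there is an equivariant map $\varphi\colon\bS^{40}\to\|P\|$. All cohomology in this proof has coefficients in $\Z_2$.

Fix a variable $v$ and a $20$-signing $\lambda$ of $P\setminus P_v$. Send the elements of $P_v$ to $0\in\R^{20}$. Send every other $c$ to the $|\lambda(c)|$-th basis vector, taken with the sign of $\lambda(c)$. Extend linearly to an equivariant map $\|P\|\to\R^{20}$. No cancellation occurs along a chain, so the zero set of this map is exactly $\|P_v\|$. Let $Z_v\subseteq\RP^{40}$ be the image of $\varphi^{-1}(\|P_v\|)$. The double cover of $\RP^{40}\setminus Z_v$ maps equivariantly to $\bS^{19}$, so $w^{20}$ vanishes on $\RP^{40}\setminus Z_v$.

For $c\in P_v$, put $\beta_v(c)=\alpha_v(R)+\alpha_v(R')\in\Z_3^V$. This function is invariant under the involution. By~(M1) it is constant on the components of $\|P_v\|$. So it partitions $Z_v$ into finitely many disjoint closed sets $Z_{v,\beta}$, one for each value $\beta$. By the relative Mayer--Vietoris sequence,
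\[
H^{20}(\RP^{40},\RP^{40}\setminus Z_v)\cong\bigoplus_\beta H^{20}(\RP^{40},\RP^{40}\setminus Z_{v,\beta}).
\]
The class $w^{20}$ comes from the left side, and it is the only nonzero element of $H^{20}(\RP^{40})$. So it comes from a single summand. That is, there is a value $\beta_v$ such that $w^{20}$ vanishes on the complement of $Z_{v,\beta_v}$.

Any two of the sets $Z_{u,\beta_u}$ and $Z_{v,\beta_v}$ intersect, including when $u=v$. Otherwise $\RP^{40}$ would be covered by two open sets on which $w^{20}$ vanishes, and this would give $w^{40}=0$. Lift a common point to $\bS^{40}$, and take a vertex $c$ of the smallest simplex containing its image under $\varphi$. Then $c\in P_u\cap P_v$, with $\beta_u(c)=\beta_u$ and $\beta_v(c)=\beta_v$. Applying~(M2) to both rectangles of $c$, we get
\[
\beta_u(v)=-\beta_v(u)\qquad\text{and}\qquad\sum_{r\in V}\beta_v(r)=2\cdot\mathbf 1[v=0].
\]
These equations hold for all $u,v\in V$. So the sum of all the entries $\beta_v(r)$ is both $0$ and $2$ in $\Z_3$, a contradiction.
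\end{proof}

\section{Proofs for the lower bounds}\label{sec-lower}

\subsection{Spheres in a join}

The following lemma uses nothing about $K$ beyond Lemma~\ref{lem-cover}. As before, ``equivariant'' refers to the involution.

\begin{lemma}\label{lem-join}
Let $K$ be a finite connected complex with a free simplicial involution. Let a group $G$ of odd order act simplicially on $K$, commuting with the involution. Suppose that $K/G$ is equivariantly homeomorphic to $\bS^{n+1}$. Then there is an equivariant map $\bS^n\to K*K$.
\end{lemma}
\begin{proof}
The complex $Y=K*K$ is simply connected, because $K$ is connected. By functoriality, $Y_{(2)}$ has an involution for which $Y\to Y_{(2)}$ is equivariant. This involution need not be free.

\medskip\noindent\emph{Step 1: a $G$-invariant homotopy class.} The group $G$ acts on the space of equivariant maps $K\to Y_{(2)}$ by $(g\psi)(z)=\psi(g^{-1}z)$. Let $i_1,i_2\colon K\to Y$ be the inclusions of the two factors. For each $g\in G$, the formula $(1-s)\,i_1(g^{-1}z)+s\,i_2(z)$ gives an equivariant homotopy from $gi_1$ to $i_2$. So the component $\cM$ that contains the image of $i_1$ is $G$-invariant.

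Equivariant maps $K\to Y_{(2)}$ are the sections of the bundle $(K\times Y_{(2)})/\Z_2\to K/\Z_2$. Its base is a finite complex, and its fibre is simply connected and $2$-local. So $\cM$ is nilpotent and $2$-local.

\medskip\noindent\emph{Step 2: making the homotopies coherent.} Let $EG$ be a contractible free $G$-complex, and let $BG=EG/G$. We claim that the bundle $(EG\times\cM)/G\to BG$ has a section. Since $|G|$ is odd, $H^j(G;\Lambda)=0$ for all $j>0$ and all $\Z_{(2)}[G]$-modules $\Lambda$.

The fundamental group of the total space is an extension of $G$ by $\pi_1\cM$. This extension splits, by induction along the lower central series of $\pi_1\cM$: each step is an extension of $G$ by a $\Z_{(2)}[G]$-module, and $H^2$ vanishes. A splitting gives a section over the $2$-skeleton of $BG$. The further obstructions lie in the groups $H^{j+1}(G;\pi_j\cM)$ for $j\ge2$, and these vanish.

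The section is a $G$-map $EG\to\cM$, $e\mapsto\psi_e$. So $(e,z)\mapsto\psi_e(z)$ defines an equivariant map
\[
E=(EG\times K)/G\longrightarrow Y_{(2)},
\]
where the involution of $E$ acts on the factor $K$.

\medskip\noindent\emph{Step 3: descending to the sphere.} The projection $E\to K/G=\bS^{n+1}$ is equivariant. It is an isomorphism on homology with coefficients in $\Z_{(2)}$, since both homologies are the coinvariants of $H_*(K;\Z_{(2)})$. Let $C$ be its mapping cylinder; the involution of $C$ is free. The relative chain complex $C_*(C,E;\Z_{(2)})$ is acyclic, bounded below, and free over $\Z_{(2)}[\Z_2]$. Hence it is contractible over this ring.

It follows that the equivariant obstruction groups $H^{j+1}_{\Z_2}(C,E;\pi_jY_{(2)})$ all vanish. So the map $E\to Y_{(2)}$ extends equivariantly to $C$. Restricting the extension gives an equivariant map $\bS^{n+1}\to Y_{(2)}$.

\medskip\noindent\emph{Step 4: removing the localization.} Let $\Phi$ be the homotopy fibre of $Y\to Y_{(2)}$. It is connected, and it is a simple space because $Y$ is simply connected. By the long exact sequence, every element of every $\pi_j\Phi$ has odd order.

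Replace $Y\to Y_{(2)}$ by the associated path fibration, pull it back to $\bS^{n+1}$, and divide by the involution. We get a fibration over $\RP^{n+1}$ with fibre $\Phi$. The obstructions to a section over the $n$-skeleton $\RP^n$ lie in
\[
H^{j+1}(\RP^{n+1};\pi_j\Phi)\cong H^{j+1}(\Z_2;\pi_j\Phi)=0,\qquad2\le j+1\le n,
\]
where the coefficients may be twisted. So there is a section over $\RP^n$, and it gives an equivariant map $\bS^n\to Y$.
\end{proof}

\subsection{From the branched cover to realizable distributions}

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
For $z\in K$, let $\pi_z$ be the distribution on $X$ whose weights are proportional to $\max\{0,\varepsilon-\rho(z,x)\}$. It depends continuously on $z$. Pick any $y$ in its support and write $h^z=h_y$. By Lemma~\ref{lem-close} at the root, $h^z$ is $+$ on the support of $\pi_z$. Since $\rho(z,\tau z)\ge2$, Lemma~\ref{lem-cells}(1) shows that $h^z$ is $-$ on the support of $\pi_{\tau z}$.

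For distributions $\pi,\pi'$ on a domain, let $\langle\pi,\pi'\rangle$ be the equal mixture of $\pi$ labeled $+$ and $\pi'$ labeled $-$. Then $\iota(z)=\langle\pi_z,\pi_{\tau z}\rangle$ is an equivariant map $K\to\Delta(\cH_n)$.

\medskip\noindent\emph{Height.} The map $K/\Z_2\to\RP^{n+1}$ is the quotient by $G$. By transfer, it is injective on cohomology with coefficients in $\Z_2$. So $w^{n+1}\ne0$ on $K/\Z_2$. By naturality under $\iota$, we get $\sw(\cH_n)\ge n+1$.

\medskip\noindent\emph{Product.} Send $(1-s)z+sz'\in K*K$ to the mixture of $\iota(z)$ on the first copy of $X$ and $\iota(z')$ on the second, with weights $1-s$ and $s$. This is an equivariant map $K*K\to\Delta^\ant(\cH_n\times\cH_n)$. Lemmas~\ref{lem-cover} and~\ref{lem-join} give $\sd(\cH_n\times\cH_n)\ge n$.

\medskip\noindent\emph{Union.} Fix any distribution $\pi_0$ on $X$. For $\xi=(1-s)z+sz'\in K*K$, put $r_1=\min\{1,2-2s\}$ and $r_2=\min\{1,2s\}$. Define a product distribution on $X\times X$ by
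\[
\Pi_\xi=\bigl(r_1\pi_z+(1-r_1)\pi_0\bigr)\otimes\bigl(r_2\pi_{z'}+(1-r_2)\pi_0\bigr).
\]
It does not depend on $z'$ when $s=0$, or on $z$ when $s=1$. So it is a continuous function on $K*K$.

The map $\xi\mapsto\langle\Pi_\xi,\Pi_{\tau\xi}\rangle$ is equivariant. Its value is realized by $(x_1,x_2)\mapsto h^z(x_1)$ when $s\le1/2$, and by $(x_1,x_2)\mapsto h^{z'}(x_2)$ when $s\ge1/2$. So it maps $K*K$ into $\Delta^\ant(\cH_n^{(1)}\cup\cH_n^{(2)})$, and Lemma~\ref{lem-join} gives $\sd(\cH_n^{(1)}\cup\cH_n^{(2)})\ge n$.
\end{proof}

\end{document}
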